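# Simple and Provable Kemeny Constant Estimation on Static Graphs: An Edge Exchange Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kemeny constant is the mean time a random walk needs to reach a target drawn from its stationary distribution. Li, Liao, Li and Wang showed that their spanning tree algorithm TTF estimates it on a connected simple undirected graph, with relative error $\epsilon\in(0,1)$ and constant failure probability, in expected time $O\big(\Delta^2\bar d^2\epsilon^{-2}(\phi+n\min(\log n,\Delta))\big)$. Here $n$ is the number of nodes, $\Delta$ the diameter, $\bar d$ the average degree, and $\phi$ the expected time to sample a uniform spanning tree. Their proof passes through a determinantal identity, a 2-forest formula, and a signed correspondence between trees and forests. We replace these three steps with one involution, which exchanges two edges across a cut. This gives a short proof of their theorem for the same estimator and the same sample size. We also show that the time bound itself needs no trees. Under the same assumptions, plain random walks achieve expected time $O(m\Delta\epsilon^{-2})$ on a graph with $m$ edges, which improves the bound by a factor of order at least $\bar d\Delta$.

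## 1 Introduction

The Kemeny constant (KC) [13] summarizes in one number how quickly a random walk moves between the nodes of a graph. It has a closed form in the spectrum of the normalized Laplacian. That spectrum is expensive to compute, so on large graphs KC is estimated with Laplacian solvers [21], truncated walks [15, 20], or loop-erased walks and spanning trees [16, 20].

Li, Liao, Li and Wang [14] recently proposed the Tree-To-Forest algorithm (TTF). It samples uniform spanning trees (USTs) and compares each of them with a fixed breadth-first search (BFS) tree. Their main theorem bounds its sample size and running time in terms of the diameter and the average degree. Most of the proof is spent on unbiasedness. It starts from a formula of Chung and Zeng [5], which rests on the all-minors matrix-tree theorem, and converts a sum over 2-forests into a signed sum over trees.

We observe that unbiasedness follows directly from the first-step equation for hitting times. Summed over one side of a cut, this equation turns a volume into a sum over the edges of the cut. The estimator then becomes a sum over pairs of edges, and swapping the two edges makes it telescope. Our contributions, both for static, connected, simple undirected graphs, are as follows.

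**A Short Proof for TTF.** Section 3 proves the main theorem of [14], restated as Theorem 2.2, with its original constant. The proof uses no determinant, Green's function or forest formula.

**A Better Bound Without Trees.** Section 4 gives a second proof of the time bound, independent of Section 3, using a different algorithm. It simulates the definition of KC and runs in expected time $O(m\Delta\epsilon^{-2}\log(2/p_f))$ for failure probability $p_f$.

## 2 Preliminaries

### 2.1 Notations and Concepts

Throughout, $G=(V,E)$ is a connected simple undirected graph with $n\ge2$ nodes, $m$ edges, diameter $\Delta$ and average degree $\bar d=2m/n$. We write $d(v)$ for the degree of $v$, $\pi_v=d(v)/2m$, and $\mathrm{vol}(A)=\sum_{v\in A}d(v)$. The set of spanning trees is $\Gamma$. We fix an arbitrary root $r$, and $Sub(\tau,v)$ is the node set of the subtree below and including $v$ when $\tau\in\Gamma$ is rooted at $r$. Arithmetic operations and drawing a uniform neighbor or edge take constant time.

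Let $H(x,u)$ be the expected time for a simple random walk from $x$ to reach $u$, with $H(u,u)=0$. The Kemeny constant is
$$\kappa=\sum_u\pi_uH(r,u).$$

Section 3 uses four standard facts.

- If $\sigma_2,\dots,\sigma_n$ are the nonzero eigenvalues of the normalized Laplacian, then $\kappa=\sum_i1/\sigma_i$ [17]. Since $\sum_i\sigma_i=n$, Cauchy–Schwarz gives $\kappa\ge(n-1)^2/n$.
- The mean of $\omega$ i.i.d. variables in an interval of length $\rho$ exceeds its expectation by $t$ or more with probability at most $\exp(-2\omega t^2/\rho^2)$, and likewise from below (Hoeffding [11]).
- A Binary Indexed Tree (BIT) on $n$ cells supports point updates and interval sums in $O(\log n)$ time [8].
- Wilson's algorithm [19] samples a UST in expected time $\phi=O(\mathrm{Tr}(I-P_r)^{-1})$, where $P_r$ is the transition matrix without row and column $r$. Any other exact sampler may be used, with $\phi$ its expected time.

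Both of our proofs start from the following identity. For $A\subseteq V$, let $\partial A$ be the set of directed edges $(x,y)$ with $x\notin A$ and $y\in A$.

**Lemma 2.1 (Cut Identity).** *If $u\notin A$, then*
$$\sum_{(x,y)\in\partial A}\big(H(y,u)-H(x,u)\big)=\mathrm{vol}(A).$$

*Proof.* For $y\ne u$, conditioning on the first step gives $\sum_{x\sim y}(H(y,u)-H(x,u))=d(y)$. Sum this over $y\in A$. The edges inside $A$ cancel. ∎

### 2.2 The Existing Method and Its Guarantee

Let $\tau_0$ be a BFS tree rooted at $r$, and let $\mathcal P_u$ be its path from $u$ to $r$. For a directed edge $e$, put $s_u(e)=1$ if $\mathcal P_u$ traverses $e$, $s_u(e)=-1$ if it traverses the reverse of $e$, and $s_u(e)=0$ otherwise.

For $\tau\in\Gamma$, let $Q_u(\tau)$ be the directed path from $u$ to $r$ in $\tau$. For $e\in Q_u(\tau)$, let $A(\tau,e)$ be the node set of the component of $\tau-e$ containing $r$. Define
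$$f_u(\tau)=\sum_{e\in Q_u(\tau)}s_u(e)\,\mathrm{vol}(A(\tau,e)),\qquad f(\tau)=\sum_{u\ne r}d(u)f_u(\tau).$$
This is the function $f$ of [14, Theorem 3.6]. The positive and negative terms are its forward and reverse path mappings. TTF draws independent USTs $\tau_1,\dots,\tau_\omega$ and returns
$$\tilde\kappa=\frac1{2m\omega}\sum_{i=1}^{\omega}f(\tau_i).$$

**Theorem 2.2 (Main Theorem of [14]).** *Let $\epsilon,p_f\in(0,1)$.*

1. *The estimate $\tilde\kappa$ is unbiased.*
2. *After $O(m)$ preprocessing, it can be computed in expected time $O\big(\omega(\phi+n\min(\log n,\Delta))\big)$.*
3. *If $\omega\ge 8m^2\Delta^2\ln(2/p_f)/(n^2\epsilon^2)$, then $|\tilde\kappa-\kappa|\le\epsilon\kappa$ with probability at least $1-p_f$.*

*Consequently, this accuracy is reached in total expected time*
$$O\Big(\frac{\Delta^2\bar d^2}{\epsilon^2}\big(\phi+n\min(\log n,\Delta)\big)\log\frac2{p_f}\Big).\tag{1}$$

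## 3 KC Estimation by Spanning Trees

In this section we prove the three parts of Theorem 2.2 in order.

### 3.1 The Edge Exchange Formula

**Theorem 3.1 (Correctness).** *For every $u\ne r$ and a UST $\tau$, we have $\mathbb E f_u(\tau)=H(r,u)$. Hence $\mathbb E\tilde\kappa=\kappa$.*

*Proof.* Let $\Omega$ be the set of triples $(\tau,e,e')$ with $\tau\in\Gamma$, $e\in Q_u(\tau)$ and $e'\in\partial A(\tau,e)$, where $e'=e$ is allowed.

Given such a triple, put $A=A(\tau,e)$ and $\tau'=\tau-e+e'$. The edge $e'$ joins the two components of $\tau-e$ and points from that of $u$ to that of $r$. So $\tau'$ is a spanning tree, $e'\in Q_u(\tau')$, and $A(\tau',e')=A$. Since also $e\in\partial A$, the map $(\tau,e,e')\mapsto(\tau',e',e)$ is an involution of $\Omega$. Writing $g(x,y)=H(y,u)-H(x,u)$, we obtain
$$\sum_{\Omega}s_u(e)\,g(e')=\sum_{\Omega}g(e)\,s_u(e').\tag{2}$$

On the left, the sum of $g(e')$ over $e'$ is $\mathrm{vol}(A)$ by Lemma 2.1. The left side is therefore $\sum_\tau f_u(\tau)$.

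On the right, the sum of $s_u(e')$ over $e'$ is $1$, because $\mathcal P_u$ enters $A$ once more than it leaves. The remaining sum of $g(e)$ along $Q_u(\tau)$ telescopes to $H(r,u)$. The right side is therefore $|\Gamma|\,H(r,u)$.

Finally, $\mathbb E\tilde\kappa=\sum_{u\ne r}\pi_uH(r,u)=\kappa$. ∎

**Example 1.** In a triangle on $r,u,w$, the path $\mathcal P_u$ is the single edge $(u,r)$. On the trees $\{ur,rw\}$, $\{ur,uw\}$ and $\{uw,wr\}$, the function $f_u$ takes the values $4$, $2$ and $0$. Their mean is $2=H(r,u)$.

### 3.2 Time Complexity and Error Bound

**Theorem 3.2 (Time Complexity).** *Given the degrees and $\tau_0$, the value $f(\tau)$ can be computed in $O(n\min(\log n,\Delta))$ time.*

*Proof.* Let $p(v)$ be the parent of $v\neq r$ in $\tau$. Only edges $\{v,p(v)\}$ that also lie in $\tau_0$ contribute to $f$. For such an edge, let $v_0$ be its lower endpoint in $\tau_0$, and put $c_v=1$ if $v_0=v$ and $c_v=-1$ otherwise. The edge lies on both $Q_u(\tau)$ and $\mathcal P_u$ exactly when $u$ belongs to $I_v=Sub(\tau,v)\cap Sub(\tau_0,v_0)$, and its sign is then $c_v$. Thus
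$$f(\tau)=\sum_{v:\ \{v,p(v)\}\in\tau_0}c_v\,\big(2m-\mathrm{vol}(Sub(\tau,v))\big)\,\mathrm{vol}(I_v).\tag{3}$$
In $O(n)$ time we compute all subtree volumes and a preorder of each tree, in which subtrees are intervals. It remains to find the numbers $\mathrm{vol}(I_v)$.

If $\tau_0$ has height at most $\log n$, scan each $Sub(\tau_0,v_0)$ and test membership in $Sub(\tau,v)$ in constant time. A node is scanned at most once per edge of its path in $\tau_0$, so the cost is $O(n\min(\log n,\Delta))$.

Otherwise $\Delta>\log n$. Go through the nodes $u$ in the preorder of $\tau$, adding $d(u)$ to a BIT at the position of $u$ in the preorder of $\tau_0$. Then $\mathrm{vol}(I_v)$ is the increase of the sum over the interval $Sub(\tau_0,v_0)$ while $Sub(\tau,v)$ is being inserted. This takes $n$ updates and at most $2n$ queries, so the cost is $O(n\log n)$. ∎

**Theorem 3.3 (Error Bound).** *Part 3 of Theorem 2.2 holds.*

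*Proof.* Each nonzero term of $f_u$ comes from a distinct edge of $\mathcal P_u$ and has absolute value at most $\mathrm{vol}(V\setminus\{u\})=2m(1-\pi_u)$. At most $\Delta$ terms are positive. At most $\max(\Delta-2,0)$ are negative, since $Q_u(\tau)$ never enters $u$ or leaves $r$, and so cannot reverse the first or last edge of $\mathcal P_u$.

We have $\Delta+\max(\Delta-2,0)\le2\Delta(1-1/n)$ and $\sum_u\pi_u(1-\pi_u)\le1-1/n$. Hence $f/2m=\sum_{u\ne r}\pi_uf_u$ lies in an interval of length at most
$$4m\Delta(1-1/n)^2\le4m\Delta\kappa/n.$$
By Theorem 3.1 and Hoeffding's inequality,
$$\Pr\big[|\tilde\kappa-\kappa|>\epsilon\kappa\big]\le2\exp\Big(-\frac{\omega\epsilon^2n^2}{8m^2\Delta^2}\Big)\le p_f.\qquad∎$$

Theorems 3.1–3.3 give the three parts of Theorem 2.2. For (1), take $\omega=\lceil2\bar d^2\Delta^2\epsilon^{-2}\ln(2/p_f)\rceil$. Then $\omega n\ge2m$, which absorbs the preprocessing. If $\Delta$ is unknown, replacing it with twice the height of $\tau_0$ costs only a constant factor.

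**Comparison to [14].** The estimator, the regrouping (3), and the use of a BIT and of Hoeffding's inequality come from [14]. So does the observation that a path crosses a separating cut once on balance. The simplification is equation (2). It replaces Theorems 3.1, 3.3 and 3.6 and Lemmas 3.4 and 3.5 of that paper, together with the Chung–Zeng formula on which they depend.

The error analysis in [14] also uses $\kappa\ge n$, which fails on the complete graph, where $\kappa=(n-1)^2/n$. Our count of negative terms serves only to recover the constant $8$ without that inequality. For (1), the crude bound $|f_u|\le2m\Delta$ is enough.

## 4 KC Estimation by Plain Random Walks

In this section we prove a bound stronger than (1), using only Lemma 2.1 and elementary probability. Let $h$ be $4m$ times the height of a BFS tree, so that $2m\Delta\le h\le4m\Delta$.

**High-Level Idea.** A *trip* draws a target $u\sim\pi$, as a random endpoint of a random edge, and walks from $r$ until it reaches $u$. Its length $X$ has mean $\kappa$ by definition. A *round* makes independent trips until their total length $S$ is at least $N=\lceil64h/\epsilon^2\rceil$, and returns $S/K$, where $K$ is the number of trips. The algorithm outputs the median of $R$ independent rounds, where $R$ is the least odd integer with $R\ge8\ln(1/p_f)$.

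**Lemma 4.1 (Moments of a Trip).** *All hitting times satisfy $H(x,u)\le h$, and $\mathbb EX^2\le2h\kappa$.*

*Proof.* Lemma 2.1 with $A=V\setminus\{u\}$ gives $\sum_{y\sim u}H(y,u)\le2m$. So the hitting time between adjacent nodes is at most $2m$. Hitting the nodes of a shortest path one after another gives $H(x,u)\le2m\Delta\le h$.

By the Markov property, a trip that is unfinished at time $t$ has expected remaining length at most $h$. Since $X^2\le2\sum_{t\ge0}(X-t)\mathbf 1_{X>t}$, we get
$$\mathbb EX^2\le2h\sum_{t\ge0}\Pr[X>t]=2h\kappa.\qquad∎$$

We use Wald's identities [7, Section 4.1]. They state that if $S$ is the sum of the first $K$ of a sequence of i.i.d. copies of $X$, where $X$ has finite variance and $K$ is a stopping time of finite mean, then
$$\mathbb ES=\mathbb EX\cdot\mathbb EK,\qquad\mathbb E(S-K\,\mathbb EX)^2=\mathrm{Var}(X)\,\mathbb EK.$$

**Theorem 4.2 (Correctness and Time Complexity).** *For $\epsilon,p_f\in(0,1)$, the algorithm returns $\kappa$ within relative error $\epsilon$ with probability at least $1-p_f$, in expected time $O(m\Delta\epsilon^{-2}\log(2/p_f))$.*

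*Proof.* Since $\pi_r\le1/2$, a trip has positive length with probability at least $1/2$, so $\mathbb EK\le2N$. After the $N$-th step only the current trip has to finish, so $\mathbb ES\le N+h\le2N$. A round thus takes expected time $O(N)$, which gives the time bound.

Wald's identities and Lemma 4.1 give
$$\mathbb E(S-\kappa K)^2\le2h\kappa\,\mathbb EK=2h\,\mathbb ES\le4hN.$$
By Markov's inequality, $|S-\kappa K|\le\epsilon N/2$ except with probability at most $16h/(\epsilon^2N)\le1/4$. On this event, $S\ge N$ shows that $Z=S/K$ satisfies $|Z-\kappa|\le\epsilon Z/2$. Hence $Z\le2\kappa$, and $|Z-\kappa|\le\epsilon\kappa$.

The median fails only if at least half of the rounds fail. By Hoeffding's inequality, this has probability at most $e^{-R/8}\le p_f$. ∎

**Discussion.** Since $\Delta^2\bar d^2n=2\bar d\Delta\cdot m\Delta$, Theorem 4.2 improves (1) by a factor of order at least $\bar d\Delta$, whichever tree sampler is used. This compares upper bounds and makes no claim about speed in practice. Unlike TTF, the walk estimator is not claimed to be unbiased.

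## 5 Related Work

**Trees, Forests and Hitting Times.** Forest formulas for hitting times and KC appear in [4, 5, 18], and Pitman and Tang [18] connect them with Wilson's algorithm. Equation (2) is a form of the double counting behind Kirchhoff's description of electrical currents by spanning trees [3, Chapter II]. We apply it to a hitting time and a path together, so that no forest formula has to be established first. Comparing a UST with fixed paths was used before TTF by Angriman et al. [2] and Liao et al. [16].

**Random Walk Computation.** The ingredients of Section 4 are classical. The hitting time bound goes back to Aleliunas et al. [1], and the second moment estimate is an instance of Kac's moment formula [9]. Sampling until a sum reaches a threshold follows Dagum et al. [6], and the median step follows Jerrum et al. [12]. Haris et al. [10] analyze plain walks for a single hitting time, with additive error and in terms of the mixing time. We have not seen Theorem 4.2 stated for KC. Methods based on fast Laplacian solvers [21] take $O(m\epsilon^{-2})$ time up to polylogarithmic factors, which is better than Theorem 4.2 when $\Delta$ is large.

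## 6 Conclusion

On connected simple undirected graphs, the unbiasedness of TTF reduces to the first-step equation and one exchange of edges, and the rest of the main theorem of [14] follows by short standard arguments. The same equation shows that plain random walks meet a better time bound. The sample maintenance methods of [14] for dynamic graphs are separate results and are not treated here.
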